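# A short proof of variance reduction by the reparameterization trick

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Quiroz, Kohn and Sisson (2019) compare two gradient estimators for mean-field Gaussian variational inference with a quadratic log-joint density. Their main result gives the marginal variances of both estimators and states that those of the reparameterization estimator never exceed those of the score function estimator. We derive this result from four polynomial identities in one variable. The identities express each variance as a sum of nonnegative terms, and the comparison is then made term by term. No auxiliary estimator is needed. The same argument gives the best constants, $3/2$ for the means and $3$ for the log-scales. It also corrects the printed score function variances and avoids a step of the original proof that does not hold in general.

## 1 INTRODUCTION

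**Background** Stochastic gradient variational inference needs an unbiased estimate of the gradient of an expectation. The score function method (Williams, 1992) obtains one by differentiating the sampling density. The reparameterization (RP) trick (Kingma and Welling, 2014; Rezende et al., 2014) differentiates the integrand instead, and is usually less noisy. Proposition 1 of Xu et al. (2019) makes this advantage precise in an idealized multivariate model. Section 3.5 discusses other comparisons.

**General Framework** We use the model of Xu et al., in which the approximation is a product of Gaussians and the log-joint density is quadratic. Their argument introduces a third, Rao-Blackwellized, estimator and seeks to place its variances between those of the other two. This takes six variance calculations for multivariate polynomials, with Gaussian moments up to order eight.

We instead view the log-joint density as a quadratic in a single coordinate. All other coordinates are absorbed into two random coefficients, whose distribution plays no part in the comparison.

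**Contribution** Appendix A contains the whole proof, which has the following features.

- The variance inequalities are read from one table of Hermite coefficients. This uses no Rao-Blackwellization, no Markov blankets and no sums over coordinates.
- The same table gives all four variances exactly, including two remainders that Xu et al. leave unspecified. Their printed score function formulas are incorrect (Section 4.1), so we prove that part in corrected form.
- The optimal constants in the inequalities require no further calculation.

## 2 STOCHASTIC GRADIENT VARIATIONAL INFERENCE

For data $y$ and parameters $\theta\in\mathbb R^k$, write $h(\theta)=\log p(y,\theta)$. An approximation $q(\theta;\lambda)$ to the posterior is fitted by maximizing

$$
\mathcal L(\lambda)=\mathbb E_q[h(\theta)]+\mathbb H[q],
$$

where the entropy $\mathbb H[q]$ is known in closed form. Each method supplies a random vector $\Delta$ with mean $\nabla_\lambda\mathbb E_q[h(\theta)]$. From $S$ independent copies it forms

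$$
\widehat{\nabla_\lambda\mathcal L}=\frac1S\sum_{s=1}^S\Delta^{(s)}+\nabla_\lambda\mathbb H[q]. \tag{1}
$$

This estimator has covariance matrix $\operatorname{Cov}(\Delta)/S$, so it suffices to study one copy. We write $\mathbb V$ for variance.

## 3 FRAMEWORK

### 3.1 Structure of the approximation and the log-joint density

**Assumption 1.** *Under $q$, we have $\theta_j=\mu_j+\sigma_jz_j$ for $j=1,\dots,k$, where $\sigma_j=e^{\phi_j}$ and the $z_j$ are independent standard normal variables. The variational parameters are $\lambda=(\mu,\phi)$.*

**Assumption 2.** *The log-joint density is quadratic. Its expansion about the current variational mean is*

$$
h(\theta)=C+G^\top(\theta-\mu)+\tfrac12(\theta-\mu)^\top H(\theta-\mu),
$$

*where $C\in\mathbb R$, $G=G(\mu)\in\mathbb R^k$, and $H=H(\mu)$ is any symmetric matrix.*

These are Assumptions 1 and 3 of Xu et al. We do not need their remaining assumption, that the components of (1) are normally distributed.

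### 3.2 Gradient estimators

The score function method takes $\Delta=h(\theta)\nabla_\lambda\log q(\theta;\lambda)$. The RP trick differentiates $h(\theta)$ with respect to $\lambda$ at fixed $z$. With $\partial_i=\partial/\partial\theta_i$, their components are

$$
\begin{aligned}
\Delta^{\rm score}_{\mu_i}&=\sigma_i^{-1}z_i\,h(\theta), &\qquad \Delta^{\rm score}_{\phi_i}&=(z_i^2-1)\,h(\theta),\\
\Delta^{\rm RP}_{\mu_i}&=\partial_ih(\theta), & \Delta^{\rm RP}_{\phi_i}&=\sigma_iz_i\,\partial_ih(\theta).
\end{aligned} \tag{2}
$$

### 3.3 Results

Define

$$
r_i=\sum_jH_{ij}^2\sigma_j^2,\qquad
m=C+\tfrac12\sum_jH_{jj}\sigma_j^2,\qquad
\nu=\sum_j\sigma_j^2\left(G_j^2+\tfrac12r_j\right).
$$

The proof shows that $m$ and $\nu$ are the mean and variance of $h(\theta)$ under $q$.

**Proposition 1.** *Under Assumptions 1 and 2, the following hold for every $i=1,\dots,k$.*

*(i) The score function variances are*

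$$
\mathbb V(\Delta^{\rm score}_{\mu_i})=\frac{(m+\sigma_i^2H_{ii})^2+\nu}{\sigma_i^2}+G_i^2+2r_i-\sigma_i^2H_{ii}^2, \tag{3}
$$

$$
\mathbb V(\Delta^{\rm score}_{\phi_i})=2(m+2\sigma_i^2H_{ii})^2+2\nu+8\sigma_i^2(G_i^2+r_i)-3\sigma_i^4H_{ii}^2. \tag{4}
$$

*(ii) The RP variances are*

$$
\mathbb V(\Delta^{\rm RP}_{\mu_i})=r_i,\qquad
\mathbb V(\Delta^{\rm RP}_{\phi_i})=\sigma_i^2\left(r_i+\sigma_i^2H_{ii}^2+G_i^2\right). \tag{5}
$$

*(iii) Neither RP variance exceeds its score function counterpart. More precisely,*

$$
\mathbb V(\Delta^{\rm score}_{\mu_i})\ge\tfrac32\,\mathbb V(\Delta^{\rm RP}_{\mu_i}),\qquad
\mathbb V(\Delta^{\rm score}_{\phi_i})\ge3\,\mathbb V(\Delta^{\rm RP}_{\phi_i}).
$$

The proof is in Appendix A. Summing (iii) over $i$ and dividing by $S$ gives Corollary 1 of Xu et al. with an improved constant.

**Corollary 1.** *Under Assumptions 1 and 2, for every $S\ge1$,*

$$
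\operatorname{tr}\operatorname{Cov}\bigl(\widehat{\nabla_\lambda\mathcal L}_{\rm RP}\bigr)\le\tfrac23\operatorname{tr}\operatorname{Cov}\bigl(\widehat{\nabla_\lambda\mathcal L}_{\rm score}\bigr).
$$

### 3.4 Observations on the result and its proof

Part (ii) agrees with the statement of Xu et al., and part (iii) strengthens it. To put (i) in their form, let $\tau=\sum_jH_{jj}\sigma_j^2$ and $\gamma=\sum_jG_j^2\sigma_j^2$, and collect the terms containing $C$ or $G$:

$$
\begin{aligned}
\mathbb V(\Delta^{\rm score}_{\mu_i})&=\sigma_i^{-2}\left(C^2+C\tau+2C\sigma_i^2H_{ii}+\gamma+\sigma_i^2G_i^2\right)+Q(H,\sigma),\\
\mathbb V(\Delta^{\rm score}_{\phi_i})&=2\left(C^2+C\tau+4C\sigma_i^2H_{ii}+\gamma+4\sigma_i^2G_i^2\right)+R(H,\sigma).
\end{aligned}
$$

The remainders $Q$ and $R$ are the values of (3) and (4) at $C=0$, $G=0$. Both are quadratic forms in the entries of $H$.

The proof also quantifies the intuition of Xu et al. that higher powers of $\theta$ make the score function estimator noisier. A Hermite term of degree $n\ge1$ with coefficient $c$ contributes $n!\,\mathbb Ec^2$ to the variance. In both components, the curvature $H_{ii}$ enters the score function estimator with half the RP coefficient but two degrees higher. The constants in (iii) are the resulting ratios, $3!/(2^2\cdot1!)=3/2$ and $4!/(2^2\cdot2!)=3$.

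Finally, (iii) remains true if the $i$-th score function components use $h-b$ in place of $h$, where the baseline $b$ is any square-integrable function of $(\theta_j)_{j\ne i}$. This changes only the coefficient $u$ in (A2), and the proof of (iii) discards the terms containing $u$.

### 3.5 Related work

The closest work is Xu et al. (2019), to whom the comparison and the formulas (5) are due. Their intermediate estimator comes from Ranganath et al. (2014). We know of no other proof covering both the means and the log-scales for an arbitrary multivariate quadratic.

Rezende et al. (2014, Appendix D.2) compare the estimators for a univariate quadratic, and Mohamed et al. (2020) do so numerically. Cyffers et al. (2024) treat a multivariate Gaussian example with quadratic loss, allowing a constant baseline. Han and Yang (2026) analyze the score function estimator for policy gradients through moments of Gaussian quadratic forms. Sufficient conditions for the pathwise estimator to have the smaller variance are given by Gal (2016, Section 3.1.2) for a univariate Gaussian, and by Cui et al. (2020) in the simulation literature.

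Our tool is classical. In particular, Chernoff (1981) used Hermite expansions to compare the variance of a function of a normal variable with the mean square of its derivative. Here that device is applied to the estimators themselves, in one coordinate and with random coefficients.

## 4 EXAMPLES

### 4.1 A standard normal posterior

Take $k=1$, $\mu=0$, $\sigma=1$ and $h(\theta)=C-\theta^2/2$. Every real $C$ arises from a standard normal prior and a suitable data density that is free of $\theta$. Proposition 1 gives:

| Parameter | RP variance | Score function variance |
|---|---|---|
| $\mu$ | $1$ | $(C-\tfrac32)^2+\tfrac32$ |
| $\phi$ | $2$ | $2(C-\tfrac52)^2+6$ |

**The constants are optimal.** The two inequalities in (iii) become equalities at $C=3/2$ and $C=5/2$, respectively.

**The correction to (i) is necessary.** In this example, the formulas printed in Proposition 1(i) of arXiv:1809.10330 reduce to $C^2+C+Q$ and $3C^2-5C+R$, with $Q$ and $R$ independent of $C$. Neither agrees with the table.

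**The intermediate estimator does not give a lower bound.** Xu et al. construct it by deleting from $h$ the terms that do not involve $\theta_i$. Here this sets $C=0$ and gives variances $15/4$ and $37/2$. Both exceed the corresponding score function variances whenever $0<C<3$. The deletion is a change of baseline, not a conditional expectation, so the Rao-Blackwell inequality does not apply to it.

### 4.2 A pure square

For $h(\theta)=\theta^2$ and $q=\mathcal N(\mu,1)$, we have $G=2\mu$, $H=2$, $r_1=4$, $m=\mu^2+1$ and $\nu=4\mu^2+2$. Equations (3) and (5) give

$$
\mathbb V(\Delta^{\rm score}_\mu)=\mu^4+14\mu^2+15,\qquad \mathbb V(\Delta^{\rm RP}_\mu)=4.
$$

Xu et al. obtain the same values when they compute this example directly.

## 5 CONCLUSION AND FUTURE RESEARCH

The comparison of Xu et al. reduces to a calculation in one variable, which also yields the exact variances and the best constants. It would be natural to try the same expansion for full-covariance Gaussian families, where an off-diagonal parameter involves two coordinates at once.

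## A PROOFS

*Proof of Proposition 1.* Fix $i$ and put $x=z_i$. The Hermite polynomials, defined by $e^{ax-a^2/2}=\sum_nP_n(x)a^n/n!$, begin with

$$
P_0=1,\quad P_1=x,\quad P_2=x^2-1,\quad P_3=x^3-3x,\quad P_4=x^4-6x^2+3.
$$

Comparing coefficients in $\mathbb E[e^{ax-a^2/2}e^{bx-b^2/2}]=e^{ab}$ shows that they are orthogonal, with $\mathbb EP_n^2=n!$. Hence, for a finite sum whose coefficients $c_n$ are square-integrable functions of $(z_j)_{j\ne i}$, independence gives

$$
\mathbb V\Bigl(\sum_{n\ge0}c_nP_n\Bigr)=\mathbb V(c_0)+\sum_{n\ge1}n!\,\mathbb Ec_n^2. \tag{A1}
$$

Let $F$ denote $h(\theta)$ as a function of $z$, and let $F'=\partial F/\partial x=\sigma_i\partial_ih(\theta)$. Since $F$ is quadratic,

$$
F=u+vP_1+wP_2, \tag{A2}
$$

where $u$ and $v$ depend only on $(z_j)_{j\ne i}$, and $w=\sigma_i^2H_{ii}/2$ is constant. Using $x^2=P_2+1$, $xP_2=P_3+2P_1$ and $P_2^2=P_4+4P_2+2$, we find the Hermite coefficients of the four estimators in (2):

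| | $P_0$ | $P_1$ | $P_2$ | $P_3$ | $P_4$ |
|---|:-:|:-:|:-:|:-:|:-:|
| $\sigma_i\Delta^{\rm RP}_{\mu_i}=F'$ | $v$ | $2w$ | $0$ | $0$ | $0$ |
| $\sigma_i\Delta^{\rm score}_{\mu_i}=xF$ | $v$ | $u+2w$ | $v$ | $w$ | $0$ |
| $\Delta^{\rm RP}_{\phi_i}=xF'$ | $2w$ | $v$ | $2w$ | $0$ | $0$ |
| $\Delta^{\rm score}_{\phi_i}=P_2F$ | $2w$ | $2v$ | $u+4w$ | $v$ | $w$ |

Applying (A1) to each row gives

$$
\begin{aligned}
\mathbb V(F')&=\mathbb V(v)+4w^2,\\
\mathbb V(xF)&=\mathbb V(v)+2\,\mathbb Ev^2+6w^2+\mathbb E(u+2w)^2,\\
\mathbb V(xF')&=\mathbb Ev^2+8w^2,\\
\mathbb V(P_2F)&=10\,\mathbb Ev^2+24w^2+2\,\mathbb E(u+4w)^2.
\end{aligned} \tag{A3}
$$

Since $\mathbb Ev^2\ge\mathbb V(v)$, the second line is at least $3/2$ times the first. The fourth line is at least $3$ times the third. This proves **(iii)**.

It remains to write (A3) in terms of $C$, $G$ and $H$. We have $F'=v+2wx=\sigma_i\bigl(G_i+\sum_jH_{ij}\sigma_jz_j\bigr)$. Taking the variance and the second moment of both expressions gives

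$$
\mathbb V(v)+4w^2=\sigma_i^2r_i,\qquad \mathbb Ev^2+4w^2=\sigma_i^2(G_i^2+r_i). \tag{A4}
$$

As $4w^2=\sigma_i^4H_{ii}^2$, the first and third lines of (A3) now give **(ii)**.

For (i), note that

$$
F-m=\sum_j\sigma_jG_jz_j+\tfrac12\sum_j\sigma_j^2H_{jj}(z_j^2-1)+\sum_{j<l}\sigma_j\sigma_lH_{jl}z_jz_l.
$$

The summands are centered and uncorrelated, and their variances add up to $\nu$. For any constant $t$, computing $\mathbb E(F+t)^2$ from this display and from (A2) therefore yields

$$
(m+t)^2+\nu=\mathbb E(u+t)^2+\mathbb Ev^2+2w^2.
$$

Taking $t=2w$ and $t=4w$ eliminates $u$ from (A3):

$$
\begin{aligned}
\mathbb V(xF)&=(m+2w)^2+\nu+\mathbb V(v)+\mathbb Ev^2+4w^2,\\
\mathbb V(P_2F)&=2(m+4w)^2+2\nu+8\,\mathbb Ev^2+20w^2.
\end{aligned}
$$

Substitute (A4) and $2w=\sigma_i^2H_{ii}$, and divide the first line by $\sigma_i^2$. This gives (3) and (4), proving **(i)**. $\qquad\blacksquare$
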